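# A Square-Root Law for Control Bimodality in Networks with Unbiased Link Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random directed networks of large mean degree fall into one of two control modes: either few nodes can serve as drivers, or nearly all can. This bimodality has been proposed to hold for all dense networks. We study networks with arbitrary wiring and bounded mean degree, in which node pairs are linked independently and neither direction of a link is favoured. Suppose the network contains a regular backbone of large constant degree $k$ that is far from bipartite, and that expected degrees are at most a small exponential in $k$. We prove that each mode has limiting probability $1/2$ if every set $S$ of at most half the $N$ nodes has backbone boundary at least of order $k\min\{|S|,\sqrt{|S|}\log^3N\}$. Conversely, the split into two extreme modes fails if a positive fraction of the nodes lies in large modules with boundary $o(\sqrt{|S|})$. Under a stronger mixing condition we allow arbitrary hubs, and show that a sufficiently dense, randomly oriented Barabási–Albert network changes mode infinitely often as it grows.

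---

A linear system on a directed network can be steered between any two states by acting on a suitable set of driver nodes. In the structural theory [1,2], the minimum driver node sets (MDS's) are the sets of nodes left unmatched by maximum matchings. Jia, Liu, Csóka, Pósfai, Slotine and Barabási [3] called a node *redundant* if it belongs to no MDS, and found that the fraction $n_{\rm r}$ of redundant nodes need not concentrate. At large mean degree, samples from one ensemble with equal in- and out-degree distributions split into two equally likely classes. Most nodes are redundant in the *centralized* class, and few are in the *distributed* class. They proposed that all dense networks share this bimodality.

The theory behind this proposal rests on tree recursions and core percolation [3,4]. The matching density is known to be determined by local structure [5], but $n_{\rm r}$ is not. The closest rigorous results concern Erdős–Rényi graphs. Coja-Oghlan et al. [6] proved the analogous two-point law, with the exact threshold, for the frozen variables of a sparse random matrix over $\mathbb F_2$, and ref. [7] analyses the bipartite core. Simulations of diluted lattices show a related symmetry breaking in three dimensions but not in two [8], and there are theorems of this kind for disordered hard-core models on lattices [9,10]. To our knowledge, no criterion was known for general wiring, where clustering, communities and degree correlations may all be present.

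Here we give such a criterion. It depends on the cuts of the network, and its sufficient and necessary forms have the same exponent: a module of $s$ nodes needs about $\sqrt s$ external links to share the control mode of the rest.

## Results

**Unbiased networks.** Let $V$ be a set of $N$ nodes and $p$ a symmetric matrix with zero diagonal and entries in $[0,1/2]$. In an *unbiased network* $G$, different unordered pairs of nodes are independent. The links $u\to v$ and $v\to u$ each have probability $p_{uv}$, and they are either independent or mutually exclusive.

Independent links give directed Erdős–Rényi, block and scale-free models. Exclusive links, with $p_{uv}=1/2$ on the edges of a fixed simple graph, give the *random orientation* of that graph. Its wiring is preserved exactly and only the directions are random.

Write $p(A,B)=\sum_{u\in A,v\in B}p_{uv}$, and let $k_v=p(V,\{v\})$ be the expected in-degree of $v$. We always consider sequences with $N\to\infty$ and bounded mean degree, $\frac1N\sum_vk_v\le\bar k$. For $\varepsilon<1/2$, a sequence is *$\varepsilon$-bimodal* if
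$$\mathbb P(n_{\rm r}\ge1-\varepsilon)\to\tfrac12\qquad\text{and}\qquad\mathbb P(n_{\rm r}\le\varepsilon)\to\tfrac12 .$$
These two events are the centralized and the distributed mode.

**Bimodality above the square-root threshold.** The main theorem assumes that the network contains a regular weighted backbone $w$. The remaining link probabilities are arbitrary, subject to a degree cap.

**Theorem 1.** *For every $\alpha\in(0,1)$ there is $k_0$ such that the following holds for each fixed $k\ge k_0$, with $\beta=10^{-6}\alpha^3$. Suppose that for each $N$ there is a symmetric matrix $w$, with $0\le w_{uv}\le p_{uv}$ and all row sums $k$, such that*

*(i) $w(S,S^c)\ge\alpha k\min\{|S|,\sqrt{|S|}\log^3N\}$ whenever $|S|\le N/2$;*

*(ii) the least eigenvalue of $w$ is at least $-(1-\alpha)k$;*

*(iii) $k_v\le e^{\beta k}$ for all $v$.*

*Then $G$ is $e^{-\beta k}$-bimodal. Moreover, conditionally on either mode, $n_{\rm r}$ differs from a deterministic sequence by a term that tends to zero in probability.*

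The theorem assumes neither tree-like neighbourhoods nor any symmetry between nodes. Condition (i) allows the backbone to be cut in half by removing only $N^{1/2+o(1)}$ links. Some condition like (ii) is needed: in a regular bipartite network with independent links, the two sides have independent sets of redundant nodes.

**Loss of bimodality below the threshold.** The exponent $1/2$ cannot be lowered. The converse needs neither a backbone nor a degree cap.

**Theorem 2.** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Suppose that at least $\delta N$ nodes are covered by disjoint sets $S_i$, each of size at most $N/2$, with*
$$\max_i\frac{1+p(S_i,S_i^c)}{\sqrt{|S_i|}}\to0 .$$
*Then the unbiased network $G$ is not $\varepsilon$-bimodal, however large its bounded mean degree.*

For example, take two equal random communities in which all expected in-degrees equal a large constant $k$. Spread $L\le kN/4$ expected links evenly from each community to the other. A set $S$ with $|S|\le N/2$ has boundary at least $k|S|/8$ if it fills at most three quarters of each community, and at least $9L/16$ otherwise. So the network is bimodal for $L\ge k\sqrt N\log^3N$, and is not for $L=o(\sqrt N)$. The two cases have the same limiting degree distribution and the same local weak limit.

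**Hubs and growing networks.** If large sets are well connected, the backbone and the degree cap can be dropped.

**Theorem 3.** *Let $0<\varepsilon\le10^{-3}$. Suppose that $p(Y,X)\ge2N$ whenever $|X|,|Y|>\varepsilon N$ and $|X|+|Y|\ge N-\log N$. Then the unbiased network $G$ is $\varepsilon$-bimodal.*

This covers the independent-link form of the static scale-free model [11] used in ref. [3], for any common degree exponent above $2$ and large enough mean degree. Indeed, all its link probabilities are at least a constant times $\langle k\rangle/N$.

It also covers preferential attachment [12]. Start from a clique on $m+1$ nodes. Each new node chooses $m$ distinct older nodes, one after another, with probabilities proportional to degree. Each edge receives a permanent direction by a fair coin.

**Corollary.** *Let $0<\varepsilon\le10^{-3}$ and fix $m\ge400/\varepsilon^2$. Conditionally on almost every undirected growth history, this network is $\varepsilon$-bimodal. Almost surely it is centralized for infinitely many $N$ and distributed for infinitely many $N$.*

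**Predicting the control mode.** A *source* is a node with no incoming link, and a *sink* is a node with no outgoing link.

**Theorem 4.** *Let $G$ be the random orientation of a $d$-regular graph for which $w=p$ satisfies (i) and (ii), with $d$ fixed and large enough in terms of $\alpha$. With probability at least $1-2^{-d/5}-o(1)$, $G$ is centralized if and only if it has more sources than sinks.*

**Origin of the square root.** The following picture guides the proofs. Sources and similar small defects favour centralized control, and sinks favour distributed control. In a set $S$ the two kinds differ in number by about $\sqrt{|S|}$, while giving $S$ its own mode costs an amount proportional to its boundary. This is the competition that Imry and Ma [13] identified for magnets in a random field.

Following the argument of Ding and Zhuang [14] for those magnets, we compare $G$ with the network obtained by reversing all links inside a domain. On lattices the possible domains are then coarse-grained by boxes [15]. A general network has no boxes, so we use Räcke's cut trees [16] and a spectral estimate. An extremal argument separates the domain walls from the small defects. Theorem 2, and the exclusion of ties between the modes, use small perturbations of the law of $G$, in the spirit of refs. [17,18].

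## Discussion

For unbiased networks, large degree alone does not produce the two extreme control modes. Under the hypotheses of Theorem 1, however, a very weak global connectivity suffices. The modes survive short cycles and community structure down to boundaries within a logarithmic factor of $\sqrt{|S|}$. Theorem 4 confirms, for a large class of fixed wirings, the suggestion of ref. [3] that degree asymmetry selects the mode.

Several questions remain open. Our degree thresholds are far above those seen in simulations. Condition (i) asks for linear expansion of sets up to size $\log^6N$, which excludes lattices of fixed range, and we do not determine the correct logarithmic factor. Unbounded hubs are treated only under the stronger condition of Theorem 3. Finally, link directions in real systems may be biased or dependent, and such networks lie outside our model.

## Methods

We write $\ell=\log N$ and take $N$ large. "Whp" means with probability tending to one. Constants $C$ depend only on $\alpha$ and may change from line to line. Connectivity and distances in $G$ ignore directions. The symbol $\top$ refers to the network with all links reversed.

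**States.** Let $\Gamma(X)$ be the set of nodes with a link into $X$, and put $f(X)=|X|-|\Gamma(X)|$. By the König–Hall theorem, the number of unmatched nodes is $N_{\rm D}=\max f$. As $f$ is supermodular, its maximizers are closed under union and intersection. A node $v$ is unmatched in some maximum matching exactly when $\max_{X\not\ni v}f(X)=N_{\rm D}-1$. Hence the non-redundant nodes form the smallest maximizer $D$ [19], and $n_{\rm r}=1-|D|/N$.

Call $X$ *strict* if $f(X')<f(X)$ for all $X'\subsetneq X$. Supermodularity gives $f(X\cap D)\ge f(X)$, so every strict set lies in $D$. The same argument, applied to the subsets of a union of strict sets, shows that this union is strict.

A *state* is a pair $\sigma=(X,Y)$ of node sets. It is *feasible* if no link goes from $Y$ to $X$. Put
$$\operatorname{val}(\sigma)=|X|+|Y|-N,\qquad\pi(\sigma)=p(Y,X).$$
Then $N_{\rm D}$ is the largest value of a feasible state. It is unchanged by reversing all links, and it changes by at most $2$ if the links at one node are altered. A feasible state is *near-optimal* if its value is at least $N_{\rm D}-\ell$.

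Fix a set $Q$ of ordered pairs and a forest $F$ with $|F|$ nodes. Write $p(Q)=\sum_{(u,v)\in Q}p_{uv}$ and $\omega(F)=\prod_{uv\in F}2p_{uv}$. Each edge of $F$ carries at most $1$ of $p(Q)$, so independence of pairs gives
$$\mathbb P(F\subseteq G,\ \text{no link of }Q\text{ is present})\le\omega(F)\,e^{|F|-p(Q)}.\tag{1}$$
In particular, $\sigma$ is feasible with probability at most $e^{-\pi(\sigma)}$. Let $h$ be the binary entropy in nats. A union bound over at most $e^{2h(\varepsilon)N}$ states shows that, whp,
$$\pi(\sigma)\le3h(\varepsilon)N\quad\text{for all feasible }\sigma\text{ with }|X|,|Y^c|\le\varepsilon N.\tag{2}$$

**Planting a source.** To *plant* at $v$, delete every link $u\to v$. If the deleted link belongs to an exclusive pair, insert $v\to u$ with probability $p_{uv}/(1-p_{uv})\le2p_{uv}$. The result has the law of $G$ conditioned on $v$ being a source.

The deletions raise $N_{\rm D}$ by $0$ or $1$, as one sees by removing $v$ from $X$. The insertions lower it by $0$ or $1$, as one sees by removing $v$ from $Y$.

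**Lemma 1.** *If $k_v\le\kappa$ on $W$, then planting at $j$ independent uniform nodes of $W$ changes the law of $G$ by at most $j2^\kappa/\sqrt{|W|}$ in total variation.*

*Proof.* Node $v$ is a source with probability $s_v=\prod_u(1-p_{uv})\ge4^{-\kappa}$, and these events have pairwise nonpositive covariances. One planting produces the density $|W|^{-1}\sum_{v\in W}\mathbf 1\{v\text{ is a source}\}/s_v$, whose variance is at most $4^\kappa/|W|$. This proves the case $j=1$. The general case follows from the triangle inequality, since Markov kernels contract total variation. ∎

**Breaking the tie.** Call $G$ *$\varepsilon$-polarized* if every near-optimal state has $\min(|X|,|Y|)\le\varepsilon N$. Put
$$F_-=\max_{|X|\le N/4}f(X),\qquad F_+=\max_{|Y|\le N/4}f^\top(Y),\qquad I=F_--F_+ .$$

**Lemma 2.** *If $\varepsilon\le10^{-3}$ and $G$ is $\varepsilon$-polarized whp, then $\mathbb P(I=i)\to0$ for each fixed $i$, and $G$ is $\varepsilon$-bimodal. Whp, $G$ is centralized exactly when $I>0$.*

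*Proof.* Suppose $G$ is polarized, so that $N_{\rm D}=\max(F_-,F_+)$. If $I\ge0$, some maximizer of $f$ has at most $N/4$ nodes. It then has at most $\varepsilon N$ nodes, and so does $D$. If $I<0$, then $|D|>N/4$. Hence $|\Gamma(D)^c|\le\varepsilon N$, and $|D|\ge|\Gamma(D)|\ge(1-\varepsilon)N$. Reversing all links preserves the law of $G$ and negates $I$. It therefore suffices to prove that $P_i=\mathbb P(I=i)\to0$.

Plant at a uniform node $v$ of $W=\{v:k_v\le2\bar k\}$, a set of size at least $N/2$. Call the new imbalance $I'$. As for $N_{\rm D}$, each $F_\pm$ changes by at most $1$, so $|I'-I|\le2$.

Assume that $G$ is polarized, satisfies (2), and has $|I|\le\ell$. A set $X$ attaining $F_-$ then has $|\Gamma(X)|\le|X|\le\varepsilon N$. The set $X\cup\{v\}$ shows that planting increases $F_-$, unless $v\in X$, or $v\notin\Gamma(X)$ acquires a link to $X$.

Likewise, the sets attaining $F_+$ have at most $\varepsilon N$ nodes. By supermodularity they are closed under union. The largest one, $Y^*$, has $|\Gamma^\top(Y^*)|\le\varepsilon N$, and planting cannot increase $F_+$ unless $v\in\Gamma^\top(Y^*)$.

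Thus $I'>I$ with conditional probability at least $1-4\varepsilon-12h(\varepsilon)\ge4/5$. By Lemma 1,
$$o(1)=\mathbb P(I\le i<I')-\mathbb P(I'\le i<I)\ge\tfrac45P_i-\tfrac15(P_{i+1}+P_{i+2})-o(1).$$
So $\sup_i\limsup_NP_i$ is at most half of itself, and it vanishes. ∎

**Proof of Theorem 3 and its corollary.** A state that violates polarization has $|X|,|Y|>\varepsilon N$ and $|X|+|Y|\ge N-\ell$. By (1), some such state is feasible with probability at most $4^Ne^{-2N}\to0$. Lemma 2 gives the theorem.

For the corollary, fix $X,Y$ of size above $\varepsilon N$. At some time, one of them has at least $\varepsilon N/3$ nodes already born, and the other has at least $\varepsilon N/3$ still to come. All degrees are at least $m$ and they sum to at most $2mN$. So each choice of a late node hits the early set with conditional probability at least $\varepsilon/7$.

The number of edges between the sets therefore dominates a binomial variable with mean at least $m\varepsilon^2N/21\ge19N$. By Chernoff's bound, $p(Y,X)\ge2N$ except with probability $e^{-2N}$. By a union bound and Borel–Cantelli, the hypothesis of Theorem 3 almost surely holds for all large $N$.

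Fix such a history. Reversing one link changes $I$ by at most $2$. By Lemma 2, each mode therefore keeps limiting probability $1/2$ after conditioning on any finite set of directions. So each mode occurs infinitely often with conditional probability at least $1/2$, and Lévy's zero–one law raises this to $1$. ∎

**Coarse-graining the cuts.** We now assume the hypotheses of Theorem 1. Put
$$\Lambda=e^{\beta k},\qquad q=w+p/\Lambda,\qquad c(S)=q(S,S^c)/k,\qquad u_0=\ell^6,\qquad\varphi(s)=\min\{s,\sqrt{su_0}\}.$$
The rows of $q/k$ sum to at most $2$, and $q\le2p$. Also $p(S,S^c)\le\Lambda^2c(S)$, and $c(S)\ge\alpha\varphi(|S|)$ for $|S|\le N/2$. Let $G^A$ be $G$ with all links inside $A$ reversed.

**Lemma 3.** *There is a deterministic family $\mathcal A$ of node sets, with weights $b(A)\ge c(A)$, such that:*

*(a) $\emptyset$ and $V$ belong to $\mathcal A$ with weight $0$, all other weights are at least $\alpha u_0$, and $\sum_{A\in\mathcal A}e^{-b(A)}\le3$;*

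*(b) for each $B\subseteq V$ there is $A\in\mathcal A$ with $|A\triangle B|+b(A)\le602\,c(B)/\alpha^2$;*

*(c) whp, $|N_{\rm D}(G^A)-N_{\rm D}(G)|\le Cb(A)/\sqrt\ell$ for all $A\in\mathcal A$.*

*Proof.* If $B$ or $B^c$ has at most $u_0$ nodes, then $\emptyset$ or $V$ satisfies (b). Otherwise $c(B)\ge\alpha u_0$. So fix a power of two $n\in[\alpha u_0,4N]$. We cover $\mathcal F_n=\{B:c(B)\le n\}$ by Hamming balls.

*Step 1: large radii.* Räcke's theorem (ref. [16]; see ref. [20], §§15.2–15.3) states the following for the cut function $c$ of any weighted graph on $V$. There is a random tree $\mathcal T$ on $V$, not necessarily a subgraph, such that for every $B$,
$$\mathbb E\sum_{e\in\mathcal T\text{ crossing }B}c(S_e)\le O(\log N)\,c(B),$$
where $S_e$ is the smaller component of $\mathcal T-e$.

Either $B$ or $B^c$ is the symmetric difference of the sets $S_e$ in this sum. By Markov's inequality and a union bound, there are $N+1$ trees such that each $B$ satisfies twice this bound in at least one of them. We thus have fewer than $N^2$ fixed sets, called *atoms*, with the following property. Up to complementation, each $B\in\mathcal F_n$ is a symmetric difference of atoms $S$ with $\sum\varphi(|S|)\le r_1$, where $r_1=C\ell n$.

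For $r\ge r_1$, discard the atoms of size at most $u_0(r/r_1)^2$. Their total size is at most $r$, and at most $r_1^2/(ru_0)$ atoms remain. So $\mathcal F_n$ has a cover of radius $r$ whose cardinality has logarithm at most
$$1+Cn^2/(r\ell^3).\tag{3}$$

*Step 2: radius of order $n$.* We use the connection between small-set expansion and the low spectrum (compare ref. [21]). Let $\mathcal L$ be the Laplacian of $q/k$. If $g\ge0$ is supported on at most $u_0$ nodes, the coarea formula and Cauchy–Schwarz give
$$\alpha\|g\|^2\le\sum_{\{u,v\}}\frac{q_{uv}}k|g_u^2-g_v^2|\le2\|g\|\langle g,\mathcal Lg\rangle^{1/2}.$$
For a probability vector $g$, apply this to $(g-1/u_0)^+$. It yields $\langle g,\mathcal Lg\rangle\ge\frac{\alpha^2}4(\|g\|^2-2/u_0)$, and hence
$$\|e^{-t\mathcal L}\delta_v\|^2\le e^{-\alpha^2t/2}+2/u_0 .$$
Let $\Pi$ be the projection onto the eigenvalues of $\mathcal L$ that are at most $\alpha^2/24$. Taking $t=2\alpha^{-2}\log u_0$ gives $\|\Pi\delta_v\|^2\le3u_0^{-5/6}=3\ell^{-5}$. Also $\|(1-\Pi)\mathbf 1_B\|^2\le24n/\alpha^2$ for $B\in\mathcal F_n$.

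Let $B'$ be a centre of the radius-$r_1$ cover that serves $B$, and put $g=\mathbf 1_B-\mathbf 1_{B'}$. We apply Maurey's sampling method [22]. Let $\xi=r_1g_v\delta_v$ with probability $|g_v|/r_1$ for each $v$, and $\xi=0$ otherwise. The average $\bar\xi$ of $j=\lceil3r_1^2/(n\ell^5)\rceil\le Cn/\ell^3$ independent copies satisfies $\mathbb E\|\Pi(g-\bar\xi)\|^2\le n$. So for some outcome,
$$\|\mathbf 1_B-\Pi(\mathbf 1_{B'}+\bar\xi)\|^2\le25n/\alpha^2 .$$
Rounding at $1/2$ gives a set within distance $100n/\alpha^2$ of $B$. There are at most $(2N+1)^j$ outcomes. We obtain a cover $\mathcal N_0$ of radius $100n/\alpha^2$ with $\log|\mathcal N_0|\le Cn/\ell^2$.

Discard unused centres from all covers. Let $\mathcal A$ consist of $\emptyset$, $V$ and the covers $\mathcal N_0$ for all $n$. For $A\ne\emptyset,V$, put $b(A)=201n/\alpha^2$, using the least $n$ for which $A$ occurs. Then $b(A)\ge c(A)$ and (a) holds. Taking the least $n\ge c(B)$ gives (b).

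*Step 3: chaining.* Condition on all pairs with no endpoint in $A\triangle A'$. Then $G^A$ and $G^{A'}$ have the same conditional law. The other pairs can be grouped into $|A\triangle A'|$ independent stars, so the bounded differences inequality gives
$$\mathbb P\big(|N_{\rm D}(G^A)-N_{\rm D}(G^{A'})|>x\big)\le2\exp\big(-x^2/(8|A\triangle A'|)\big).\tag{4}$$

For $i\ge1$, let $\mathcal N_i$ be the cover of radius $r_i=2^{i-1}r_1$ from Step 1. Stop at the first $i$ with $r_i\ge n^2/(\alpha^2u_0)$, where by (i) the cover can be taken to be $\{\emptyset,V\}$. There are $O(\ell)$ levels, and all radii are at most $Cn^2/\ell^5$.

Give each member of $\mathcal N_i$ a parent in $\mathcal N_{i+1}$ within distance $2r_{i+1}$. By (4), whp, simultaneously for all $n$ and $i$, passing to the parent changes $N_{\rm D}(G^A)$ by at most
$$C\sqrt{r_{i+1}(\log|\mathcal N_i|+\ell)} .$$
This is at most $Cn\ell^{-1/2}$ for $i=0$, and at most $Cn\ell^{-3/2}$ for $i\ge1$ by (3). Summing proves (c), because $N_{\rm D}(G^\emptyset)=N_{\rm D}(G^V)=N_{\rm D}(G)$. ∎

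**Walls and bubbles.** Given a state $\sigma=(X,Y)$, label a node $+$ if it lies only in $X$, and $-$ if it lies only in $Y$. Label it *gain* if it lies in both, and *loss* if it lies in neither. The value is the number of gains minus the number of losses. Let $\nu(\sigma)$ be the number of gains plus the number of losses.

We claim that every state satisfies
$$c(X)+\nu(\sigma)\le\frac6\alpha\Big(\frac{3\pi(\sigma)}k-\operatorname{val}(\sigma)\Big).\tag{5}$$
Put $\phi=\mathbf 1_X+\mathbf 1_{Y^c}$ and $\psi=\mathbf 1_X-\mathbf 1_{Y^c}$. By regularity of $w$ and (ii),
$$2w(Y,X)-k\operatorname{val}(\sigma)=\tfrac12\langle\phi,(k-w)\phi\rangle+\tfrac12\langle\psi,(k+w)\psi\rangle\ge\tfrac12\alpha k\,\nu(\sigma).$$
Every node of $X^c$ lies in $Y$ or is a loss, so $c(X)\le2\pi(\sigma)/k+2\nu(\sigma)$. These two bounds give (5).

Now let $\sigma$ be feasible and $A\subseteq V$. Let $\tau_A$ be the state that is $+$ on $A$ and $-$ elsewhere. Consider the components, in $G$, of the set where $\sigma\ne\tau_A$. A component is a *bubble* if it has at most $\ell$ nodes and contains no endpoint of a link between $A$ and $A^c$. The union of the other components is the *wall* $R(A)$.

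A bubble $K$ and its neighbours lie on one side of the cut. Its outside neighbours all carry the sign of that side, which we call its *background*. Let $\sigma_K=(X_K,Y_K)$ equal $\sigma$ on $K$ and this background everywhere else. A link between equal signs is always allowed. Therefore $\sigma_K$ is feasible, and so is the state obtained from $\sigma$ by resetting any family of bubbles to their backgrounds.

Let $\sigma^A$ be the result of resetting all bubbles. Then $\operatorname{val}(\sigma)=\operatorname{val}(\sigma^A)+\sum_K\operatorname{val}(\sigma_K)$.

Next keep only the bubbles, exchange $+$ and $-$ in those lying in $A$, and label all other nodes $-$. This state is feasible for $G^A$ and has value $\sum_K\operatorname{val}(\sigma_K)$. For near-optimal $\sigma$ it follows that
$$-\operatorname{val}(\sigma^A)\le N_{\rm D}(G^A)-N_{\rm D}(G)+\ell .\tag{6}$$

For a bubble $K$, either $X_K$ or its complement lies in $K$. So (i) gives $c(X_K)+\nu(\sigma_K)\ge\alpha|K|$, and (5) yields
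$$\pi(\sigma_K)\ge\frac{\alpha^2k}{18}|K|+\frac k3\operatorname{val}(\sigma_K).\tag{7}$$

For a union $T$ of bubbles, let $Q(T)=\bigcup_{K\subseteq T}Y_K\times X_K$. No link of $Q(T)$ is present. Each pair in $Y_K\times X_K$ has an endpoint in $K$, so it occurs for at most two bubbles. If $\sigma$ is near-optimal, resetting the bubbles in $T$ shows that their values sum to at least $-\ell$. Hence
$$p(Q(T))\ge\frac{\alpha^2k}{36}|T|-\frac k6\ell .\tag{8}$$

Call $U$ *anchored* to $A$ if each component of $G[U]$ has more than $\ell$ nodes or meets both $A$ and $A^c$. The wall $R(A)$ becomes anchored after adding at most one neighbouring node per component.

**Lemma 4.** *Whp, for all $A\in\mathcal A$ and all $U$ anchored to $A$, the bound*
$$p(Q)\le2\beta k\,(|U|+b(A)+\ell)$$
*holds in each of the following cases:*

*(a) $Q=Y\times X$, for a feasible state that agrees with $\tau_A$ outside $U$;*

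*(b) $Q=Q(T)$, where $T\subseteq U$ is a union of bubbles of a feasible state relative to some set, not necessarily $A$.*

*Proof.* Choose a forest $F$ consisting of one spanning tree of each component of $G[U]$. In case (b), let it contain spanning trees of the bubbles in $T$, so that these bubbles are the components of $F[T]$. In either case $Q$ is determined by $A$, $F$ and one of at most nine marks on each node. The mark records membership of $T$, the label and the background.

Counting plane trees shows that the trees with $j$ nodes through a given node have total $\omega$-weight at most $(8\Lambda)^{j-1}$. For $j>\ell$, all trees with $j$ nodes therefore have total weight at most $(8e\Lambda)^j$. A tree meeting both $A$ and $A^c$ contains a crossing edge. Such trees with $j$ nodes have total weight at most
$$2p(A,A^c)\,j(8\Lambda)^{j-2}\le c(A)(8e\Lambda)^j .$$
A sum over forests is at most the exponential of the sum over trees. So with $z=1/(16e\Lambda)$, the possible forests satisfy $\sum_Fz^{|F|}\omega(F)\le e^{c(A)+1}$.

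Take $k$ so large that $\beta k\ge7$, which gives $9e^{1-2\beta k}\le z$. By (1), the probability that some choice has $p(Q)>2\beta k|U|+2b(A)+\ell$ is at most
$$\frac2N\sum_{A\in\mathcal A}e^{-2b(A)}e^{c(A)+1}\le\frac{6e}N .\qquad∎$$

**Proof of Theorem 1.** *Excluding walls.* Assume the conclusions of Lemmas 3 and 4, and let $\sigma$ be near-optimal. Choose $A\in\mathcal A$ to minimize
$$M(A)=|R(A)|+b(A)+\ell ,$$
and call the minimum $M$. We show that $M\le C\ell$ by constructing a competitor $A'$.

Lemma 4(a) gives $\pi(\sigma^A)\le4\beta kM$. By (6) and Lemma 3(c), $-\operatorname{val}(\sigma^A)\le o(1)M+\ell$. Write $\sigma^A=(X,Y)$. Then (5) gives
$$c(X)+\nu(\sigma^A)\le\frac6\alpha\big((12\beta+o(1))M+\ell\big).$$
Let $A'$ approximate $X$ as in Lemma 3(b), and let $E$ be the set where $\sigma^A\ne\tau_{A'}$. We have $|E|\le\nu(\sigma^A)+|X\triangle A'|$. By the choice of $\beta$,
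$$|E|+b(A')\le M/10+C\ell .\tag{9}$$

Let $T$ be the union of those bubbles relative to $A$ that meet $R(A')$. The states $\sigma$ and $\sigma^A$ differ only on bubbles, so $R(A')\subseteq E\cup T$. Each bubble in $T$ is connected and meets $R(A')$. Hence $R(A')\cup T$ lies in a set anchored to $A'$ of size at most $2(|E|+|T|)$. By (8) and Lemma 4(b),
$$\frac{\alpha^2}{36}|T|-\frac\ell6\le2\beta\big(2|E|+2|T|+b(A')+\ell\big).$$
Since $4\beta\le\alpha^2/72$, this gives $|T|\le|E|+b(A')+C\ell$. By minimality and (9),
$$M\le M(A')\le2(|E|+b(A'))+C\ell\le M/5+C\ell .$$
Thus $M\le C\ell$. By Lemma 3(a), we have shown that
$$A\in\{\emptyset,V\}\qquad\text{and}\qquad|R(A)|\le C\ell .\tag{10}$$

*The two modes.* Put $z=\Lambda^{-2}$. For large $k$, the sum of $z^{|F|}\omega(F)$ over all forests is at most $e^{2Nz}$, and $9e^{1-\alpha^2k/36}\le z/e$. Encode a family of bubbles by spanning trees and marks, as in Lemma 4. By (1) and (8), the probability that the bubbles of some near-optimal state cover at least $N/(2\Lambda)$ nodes is at most
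$$N^{k/6}\,e^{-N/(2\Lambda)}\,e^{2N/\Lambda^2}\to0 .$$
Together with (10), this shows that whp every near-optimal state has a single sign outside a set of at most $N/\Lambda$ nodes. So $G$ is $\Lambda^{-1}$-polarized, and Lemma 2 proves bimodality.

*The two values.* Apply (10) to the optimal state $(D,Y)$, where $Y=\Gamma(D)^c$. Its bubbles have nonnegative value. By (1) and (7), the expected number of nodes in bubbles larger than $j$ is at most
$$N\sum_{s>j}\big(72e\Lambda e^{-\alpha^2k/18}\big)^s\le2^{-j}N .$$

Let $D_j\subseteq D$ be the set of nodes $v$ that lie in a strict set contained in the ball of radius $j$ around $v$. In the centralized mode $A=\emptyset$. For each bubble $K$, the sets $D\cap K$ and $D\setminus K$ have disjoint in-neighbourhoods, so $D\cap K$ is strict by minimality of $D$. Thus $D\setminus D_j$ lies in the wall and in the bubbles larger than $j$.

In the distributed mode $A=V$. The set $Y$ is the largest maximizer of $f^\top$, and the redundant set is $\Gamma^\top(Y)$. Call $Y'$ *tight* if none of its subsets has a larger value of $f^\top$. Supermodularity puts every tight set inside $Y$, and $Y\cap K$ is tight for each bubble $K$. So, with the same exceptions, $v$ is redundant exactly when it receives a link from a tight set contained in its ball of radius $j$.

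Both local criteria depend only on the ball of radius $j+1$. The sizes of these balls have bounded second moments by (iii), so the Efron–Stein inequality shows that the two counts have variance $O(N)$ for fixed $j$. Letting $j\to\infty$ slowly proves the last assertion of the theorem. ∎

**Proof of Theorem 2.** We may assume $\delta\le1/2$. Put $\theta=5\varepsilon+6h(\varepsilon)$, and choose $\varepsilon$ so that $\theta'=2\theta/\delta\le1/50$. Suppose that $G$ is $\varepsilon$-bimodal. We will read off its mode from each of two independent parts of the network.

Let $\chi$ be the indicator of the centralized mode, and let $Y=\Gamma(D)^c$. Define
$$e_v=\begin{cases}\min\{1,\ \mathbf 1_{v\in D}+2\,\mathbf 1_{v\in Y}\,p(\{v\},D)\}&\text{if }G\text{ is centralized},\\ \mathbf 1\{v\notin D\text{ or }v\in Y\}&\text{if }G\text{ is distributed},\\ 1&\text{otherwise.}\end{cases}$$
Given $G$, planting at $v$ changes $N_{\rm D}$ by exactly $\chi$ with probability at least $1-e_v$. In the first case, use the set $D\cup\{v\}$. In the second, $v\in D$ prevents an increase and $v\in\Gamma(D)$ prevents a decrease.

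By bounded differences, $N_{\rm D}/N$ concentrates. It is at most $\varepsilon$ in the centralized mode, so it is at most $2\varepsilon$ whp. In the distributed mode this gives $|Y|=N-|D|+N_{\rm D}\le3\varepsilon N$. Together with (2), we obtain $\sum_v\mathbb Ee_v\le\theta N$.

Put $\kappa=\bar k/\theta$. The numbers $\mathbb Ee_v+\mathbf 1\{k_v>\kappa\}$ sum to at most $2\theta N$. So their average is at most $\theta'$ on some $S_i$, and also on $S_i^c$. Let $S$ be either of these two sets, and let $W=\{v\in S:k_v\le\kappa\}$. Then $|W|\ge|S|/2$, and $\mathbb Ee_v$ averages at most $2\theta'$ on $W$.

Choose an integer $j$ with $1+p(S,S^c)\ll j\ll\sqrt{|S|}$. Plant at independent uniform nodes $v_1,\dots,v_j$ of $W$, obtaining networks $G_1,\dots,G_j$. Put
$$\zeta=\big(N_{\rm D}(G_j)-N_{\rm D}(G)\big)/j\in[-1,1].$$
By Lemma 1, each $G_t$ has a law within $o(1)$ of that of $G$. Summing the positive parts of the increments gives
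$$\mathbb E\zeta^+\le\tfrac12+2\theta'+o(1).\tag{11}$$

For a lower bound, let $X_t=D\cup\{v_1,\dots,v_t\}$, where $D$ and $Y$ refer to $G$. In $G_j$, an in-neighbour of $X_j$ either belongs to the original $\Gamma(D)$, or is some $v_t$ that acquired a link to $X_{t-1}$ at step $t$. At any given step, the probability of repeating an earlier planted node or acquiring a link to one is at most $j(1+2\kappa)/|W|=o(1)$. Evaluating $f(X_j)$ in $G_j$ therefore gives
$$\mathbb E[\chi(1-\zeta)]\le4\theta'+o(1).\tag{12}$$

Deleting a link changes $N_{\rm D}$ by at most $1$. Planting in $S$ leaves $G[S^c]$ unchanged and does not increase the number of crossing links. Hence $\zeta$ is within $o(1)$, in $L^1$, of $\big(N_{\rm D}(G_j[S])-N_{\rm D}(G[S])\big)/j$. This quantity depends only on $G[S]$ and the planting randomness.

Run the experiment separately on $S_i$ and on $S_i^c$, obtaining $\zeta_1$ and $\zeta_2$. The two induced networks are independent, so (11) gives
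$$\mathbb E[\zeta_1^+\zeta_2^+]\le(\tfrac12+2\theta')^2+o(1)<0.3 .$$
But $\zeta_1^+\zeta_2^+\ge\chi(\zeta_1+\zeta_2-1)$. By (12), the same expectation is at least $\frac12-8\theta'-o(1)>0.3$, a contradiction. ∎

**Proof of Theorem 4.** Theorem 1 applies with $k=d/2$. A *cluster* is a strict set of between $2$ and $2\ell$ nodes that is connected under the relation of sharing an in-neighbour. Let $\Psi(G)$ be the value of $f$ on the union of all clusters, which is a strict set.

A cluster $X$ of size $s$ has $|\Gamma(X)|<s$. There are at most $(11d^3)^s$ choices of the pair $(X,\Gamma(X))$ with $X$ containing a given node. Each choice forbids at least $s(d-s)$ directed links, and by (5) the state $(X,\Gamma(X)^c)$ has $\pi\ge\alpha^2ds/36$. So a given node lies in a cluster of size $s$ with probability at most
$$(11d^3)^s\min\{2^{-s(d-s)},\ e^{-\alpha^2ds/36}\}.$$
Use the first bound for $s\le100/\alpha^2$ and the second beyond. For large $d$, the size $t_v$ of the largest cluster containing $v$ then satisfies $\mathbb Et_v^2\le2^{-1.9d}$, and a cluster larger than $\ell$ exists with probability at most $N^{-9}$.

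If no such cluster exists, the maximal clusters are disjoint and have disjoint in-neighbourhoods. Reversing a link between $u$ and $v$ preserves the clusters that avoid $u$ and $v$, so it lowers $\Psi$ by at most $t_u+t_v$. The Efron–Stein inequality gives $\operatorname{Var}\Psi\le2^{-1.8d}N$. By symmetry and Chebyshev's inequality,
$$|\Psi(G)-\Psi(G^\top)|\le2^{-3d/4}\sqrt N$$
except with probability $4\cdot2^{-0.3d}$.

Let $J$ be the number of sources minus the number of sinks. It is a centred sum with a dependency graph of bounded degree, and its variance is $N(2^{1-d}-d\,2^{2-2d})\ge2^{-d}N$. By the central limit theorem, $|J|>2\cdot2^{-3d/4}\sqrt N$ except with probability $2\cdot2^{-d/4}+o(1)$.

In the centralized mode, (10) shows that all but $C\ell$ nodes of $D$ are sources or lie in clusters. Hence
$$\#\text{sources}+\Psi(G)+C\ell\ \ge\ N_{\rm D}\ \ge\ \#\text{sinks}+\Psi(G^\top).$$
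Outside the exceptional events, this forces $J>0$. In the distributed mode, $G^\top$ is whp centralized by Lemma 2, and the same argument gives $J<0$. For large $d$ the exceptional probabilities sum to at most $2^{-d/5}+o(1)$. ∎
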